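\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathsf{M}}
\newcommand{\hM}{\widehat{\mathsf{M}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of the error bound for multivariate functional responses low rank regression, with its range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

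\begin{document}
\maketitle

\begin{abstract}
We revisit the error bound of Ding, Yu, Zhang and Kong for nuclear norm penalized sieve regression with functional responses. Read literally, their theorem is false, and we give a counterexample. By measuring the noise in Frobenius norm, we obtain a short proof of an error bound that holds for every value of the tuning parameter. It yields their rate, with their probability, under two explicit conditions, which are lower bounds on the number of time points when the tuning parameter is of the order of their threshold. We also find the exact conditions under which their rate holds over the whole model class.
\end{abstract}

\section{Introduction}
A functional imaging study records, for each subject, one curve per brain region together with clinical covariates. To relate the two, Ding, Yu, Zhang and Kong \cite{DYZK} introduced the model
\begin{equation}\label{eq_model}
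\bm Y(t)=\sum_{j=1}^s X_j\bm\beta_j(t)+\bm\varepsilon(t)\in\R^p,\qquad t\in[0,1],
\end{equation}
observed for $n$ subjects at $T$ time points. They expand the slopes in $c$ basis functions and estimate the $p\times sc$ matrix $\M^*$ of coefficients by least squares with a nuclear norm penalty of weight $\lambda_n$. Let $r$ be the rank of $\M^*$, $\Sigma_s$ the covariance matrix of the covariates, and $\xi$ the largest supremum norm of the $c$ basis functions. For a small $\tau>0$, put
\begin{equation}\label{eq_notation}
\lambda_0=\frac{p\xi n^\tau}{\sqrt T},\qquad D=c\tr(\Sigma_s).
\end{equation}
Their main result \cite[Theorem 3.9]{DYZK} concerns errors with $q$ moments. It asserts that, for large $n$ and $T$ and for $\lambda_n\ge C_1\lambda_0$, the estimator satisfies
\begin{equation}\label{eq_target}
\|\hM-\M^*\|_F\le CR_n,\qquad R_n:=\sqrt{\frac{\lambda_0}{D}}+\frac{\sqrt r\,\lambda_0}{D},
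\end{equation}
with probability at least $1-C_qn^{-q\tau}$.

This statement cannot be proved exactly as printed. It puts no upper limit on $\lambda_n$, and a large penalty forces $\hM=0$. Section \ref{sec_example} shows that it can fail even for $\lambda_n=C_1\lambda_0$ with $n,T\to\infty$. Our aim is therefore to prove \eqref{eq_target}, as simply as we can, throughout the range in which it is true.

The argument in \cite{DYZK} adapts the theory of decomposable regularizers \cite{NRWY}. It confines the error to a perturbed cone, shows that this set is star-shaped, checks restricted strong convexity, and bounds operator norms by Gershgorin-type theorems. The shortest alternative we know for the deterministic part is that of Koltchinskii, Lounici and Tsybakov \cite[Theorem 1 and Corollary 1]{KLT}, which is the closest work to ours; see also \cite{BLT,BSW}. They obtain a minimum of a rank bound and a nuclear norm bound, as we do. Their proof uses the full subdifferential of the nuclear norm, splits the noise along the singular subspaces of $\M^*$, and requires the penalty to dominate the operator norm of the noise.

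Our proof differs from these in three ways. First, we bound the noise in Frobenius norm, so that a moment bound for one scalar entry suffices. Nothing is lost in the worst case: the assumptions of \cite{DYZK} allow the $p$ error curves of a subject to coincide, and the noise matrix then has rank one. Second, the penalty no longer has to absorb the noise, and a single supporting hyperplane of the nuclear norm controls it. Cones, decomposability and subspace projections all disappear. Using one subgradient in this way is standard in inverse problems \cite{BO}, and the same subgradient occurs in \cite{KLT}. Third, one elementary quadrature inequality handles both the Gram matrix of the basis and the truncation error. For the temporal dependence we use the martingale projections of Wu \cite{Wu}, and we include the argument.

Section \ref{sec_setup} describes the estimator, and Section \ref{sec_theory} states the assumptions and results. The counterexample is in Section \ref{sec_example}, and Section \ref{sec_discussion} concludes. Proofs are in the supplementary material; the proof of \eqref{eq_target} ends with Section \ref{sec_proofcor}, and what follows it concerns sharpness.

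\section{Model setup and estimation procedure}\label{sec_setup}
The data are $n$ independent copies of \eqref{eq_model} on a common grid:
\[
y_{il}(t_k)=\sum_{j=1}^s x_{ij}\beta_{jl}(t_k)+\varepsilon_{il}(t_k),\qquad i\le n,\quad l\le p,\quad k\le T.
\]
Let $b_1,\dots,b_c$ be orthonormal in $L^2[0,1]$, with span $\V_c$. Then $\xi=\max_{h\le c}\sup_t|b_h(t)|\ge1$. The true coefficients and the remainders are
\[
M_{jl,h}=\int_0^1\beta_{jl}(t)b_h(t)\,dt,\qquad \rho_{jl}=\beta_{jl}-\sum_{h=1}^cM_{jl,h}b_h,
\]
so that $\rho_{jl}$ is orthogonal to $\V_c$. The matrix $\M^*\in\R^{p\times sc}$ has the entry $M_{jl,h}$ in row $l$ and column $(j,h)$. We set $r=\rank(\M^*)$, with the convention $r=1$ if $\M^*=0$.

Write $\bm Y_i=(y_{il}(t_k))$ and $\bm E_i=(\varepsilon_{il}(t_k))$, both of size $p\times T$. Let $\bm B=(b_h(t_k))\in\R^{c\times T}$, $\bm x_i=(x_{i1},\dots,x_{is})^\top$ and $\bm X_i=\bm x_i\otimes\bm B$. The estimator $\hM$ of \cite{DYZK} is a minimizer of
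\begin{equation}\label{eq_objective}
\mathcal Q(\M)=\frac1{2nT}\sum_{i=1}^n\|\bm Y_i-\M\bm X_i\|_F^2+\lambda_n\|\M\|_*,
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm.

\section{Theoretical Results}\label{sec_theory}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle A,B\rangle=\tr(AB^\top)$ for matrices, and $\|z\|_q=(\E|z|^q)^{1/q}$ for random variables. The dimensions $p,s,c,T,r$ may vary with $n$, while the constants in the assumptions are fixed. Both $u\lesssim v$ and $u=O(v)$ mean $u\le Cv$ with $C$ depending only on such fixed constants, and $u\asymp v$ means $u\lesssim v\lesssim u$.

\begin{definition}[Physical dependence \cite{Wu}]
Let $z_k=G(k/T,\F_k)$, where $\F_k=(\dots,\eta_{k-1},\eta_k)$ and the $\eta_k$ are i.i.d. Let $\F_{k,m}$ be $\F_k$ with $\eta_{k-m}$ replaced by an independent copy. The dependence measure of the series is
\[
\delta(m,q)=\sup_{t,k}\|G(t,\F_k)-G(t,\F_{k,m})\|_q,\qquad m\ge0.
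\]
\end{definition}

The next three assumptions are those of \cite[Section 3]{DYZK}, with the uniformity of the constants made explicit.

\begin{assumption}\label{ass_variables}
The vector $\bm x_i$ is centered and independent of $\bm E_i$. For constants $\sigma,\mu>0$, it satisfies $\E\exp(\bm u^\top\bm x_i)\le\exp(\sigma^2\|\bm u\|^2/2)$ for all $\bm u$, and $\lambda_{\min}(\Sigma_s)\ge\mu$. Each series $\{\varepsilon_{il}(t_k)\}_k$ is centered and of the above form, with $\sup_t\|G(t,\F_0)\|_q\le K$ and $\delta(m,q)\le Km^{-\gamma}$ for $m\ge1$. Here $q>2$ and $\gamma>1$.
\end{assumption}

No restriction is placed on the dependence between different coordinates $l$. Since $\mu I\preceq\Sigma_s\preceq\sigma^2I$, we have $D\asymp sc$.

\begin{assumption}\label{ass_smooth}
For some $d\ge1$, all $\beta_{jl}$ and $b_h$ lie in $C^d([0,1])$, and $\sup_t|\rho_{jl}(t)|\le Kc^{-d}$.
\end{assumption}

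The bound on $\rho_{jl}$ is the approximation property of the sieve used in \cite[(3.4)]{DYZK}.

\begin{assumption}\label{ass_lowrank}
We have $\|\M^*\|_*\le\kappa$ for a constant $\kappa>0$, and for the given $\tau>0$,
\begin{equation}\label{eq_growth}
\frac{\sqrt r\,\lambda_0}{sc}=o(1),\qquad \xi ps^2n^{2\tau}c^{-d}=o(1).
\end{equation}
\end{assumption}

The proof in \cite{DYZK} also uses, without listing them, orthonormality of the basis, a fine regular grid, and smallness of $s/n$. Some such conditions are needed, since the design is singular if $s>n$ or $c>T$. To state them, let $\Lambda$ be the least number such that $\|f'\|_{L^2}\le\Lambda\|f\|_{L^2}$ for all $f\in\V_c$.

\begin{assumption}\label{ass_design}
We have $t_k\in[(k-1)/T,k/T]$ for all $k$, $T\ge4\Lambda$, and $s\le an$, where $a=a(\sigma,\mu)>0$ is the constant fixed in Section \ref{sec_prelim}.
\end{assumption}

The effect of truncation is expressed through
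\[
L=\max_{j,l}\big(\Lambda\|\rho_{jl}\|_{L^2}+\|\rho_{jl}'\|_{L^2}\big).
\]
Neither $\Lambda$ nor $L$ depends on the grid.

\begin{remark}\label{rem_bases}
For the usual bases, $L=O(c)$ as soon as the norms $\|\beta_{jl}'\|_{L^2}$ are bounded. Indeed, $\|\beta_{jl}-\rho_{jl}\|_{L^2}\le\kappa$ gives $\|\rho_{jl}'\|_{L^2}\le\|\beta_{jl}'\|_{L^2}+\kappa\Lambda$, so $L\lesssim1+\Lambda$. The classical Bernstein inequalities give $\Lambda=O(c)$ for the Fourier basis, for $C^1$ splines with equispaced knots, and for $C^1$ wavelets. For Legendre polynomials $\Lambda=O(c^2)$, and the projection $\Pi_m$ onto $\V_m$ satisfies $\|\beta-\Pi_m\beta\|_{L^2}\lesssim\|\beta'\|_{L^2}/m$ \cite{CQ}. Hence $\|(\Pi_{m'}\beta_{jl}-\Pi_m\beta_{jl})'\|_{L^2}\lesssim m$ for $m\le m'\le2m$, and summing over dyadic $m<c$ gives $L=O(c)$ again.
\end{remark}

Our main inequality separates the contributions of noise, truncation and shrinkage. Its proof does not use \eqref{eq_growth}.

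\begin{theorem}\label{thm_main}
Under Assumptions \ref{ass_variables}--\ref{ass_design}, with probability at least $1-n^{-q\tau}-2e^{-an}$, simultaneously for all $\lambda_n\ge0$,
\begin{equation}\label{eq_main}
\|\hM-\M^*\|_F\le C\left(n^\tau\sqrt{\frac{psc}{nT}}+\sqrt{ps}\,\min\Big\{c^{-d},\frac LT\Big\}+\min\big\{\sqrt r\,\lambda_n,\sqrt{\lambda_n}\big\}\right).
\end{equation}
The constant $C$ depends only on $q,\gamma,K,\sigma,\mu,\kappa$.
\end{theorem}

Comparing the three terms with $R_n$ gives the corrected form of \cite[Theorem 3.9]{DYZK}.

\begin{corollary}\label{cor_main}
Let Assumptions \ref{ass_variables}--\ref{ass_design} hold, and let $\lambda_n\ge C_1\lambda_0$ for any fixed $C_1>0$. Suppose that $L=O(c)$ or, for an arbitrary basis, that $T\gtrsim sL^2$. For large $n$, the following hold with probability at least $1-2n^{-q\tau}$.
\begin{itemize}
\item[(i)] The bound \eqref{eq_target} holds, provided that
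\begin{equation}\label{eq_conditions}
rD\lambda_n^2=O(\lambda_0)\qquad\text{and}\qquad D^2=O(\xi n^{1-\tau}\sqrt T).
\end{equation}
\item[(ii)] If $sc=O(np)$, then $\|\hM-\M^*\|_F\le C(\sqrt{\lambda_n}+\sqrt r\,\lambda_n)$, whether or not \eqref{eq_conditions} holds.
\end{itemize}
\end{corollary}

\begin{remark}
For $\lambda_n\asymp\lambda_0$, condition \eqref{eq_conditions} reads
\[
\sqrt T\gtrsim\max\big\{rDp\xi n^\tau,\ D^2/(\xi n^{1-\tau})\big\}.
\]
Part (i) is then the theorem of \cite{DYZK} with an explicit meaning given to its requirement that $T$ be large. For the bases of Remark \ref{rem_bases}, this lower bound also implies $T\ge4\Lambda$ for large $n$.

The proof in \cite{DYZK} arrives at a curvature of order $\lambda_{\min}(\Sigma_s)$ for the loss, whereas \eqref{eq_target} corresponds to a curvature of order $D$. Part (ii) is the bound that corresponds to the former.
\end{remark}

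The first condition in \eqref{eq_conditions} is necessary, and the second is necessary up to a factor $n^{2\tau}$. For small $\tau$, the case considered in \cite{DYZK}, a finer estimate of the noise removes this factor.

\begin{proposition}\label{prop_sharp}
In the setting of Corollary \ref{cor_main}, consider the condition
\begin{equation}\label{eq_exact}
rD\lambda_n^2=O(\lambda_0)\qquad\text{and}\qquad D^2=O(\xi n^{1+\tau}\sqrt T).
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{eq_exact} holds and $\tau\le\min\{1/q,\,1/2-1/q\}$, then \eqref{eq_target} holds for large $n$ with probability at least $1-C_qn^{-q\tau}$.
\item[(ii)] Suppose \eqref{eq_exact} fails, and keep the dimensions, rank, covariates, basis, grid and $\lambda_n$ unchanged. Then there are slopes in $\V_c$ and errors, satisfying all the assumptions, for which $\|\hM-\M^*\|_F/R_n\to\infty$ in probability along a subsequence.
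\end{itemize}
\end{proposition}

\section{A counterexample}\label{sec_example}
Take $p=s=r=1$, $c=n$, $T=n^2$ and any $\tau\in(0,1/2)$. Use the grid $t_k=(k-1)/T$ and the Fourier basis $1,\sqrt2\sin2\pi t,\sqrt2\cos2\pi t,\dots$, as in the simulations of \cite{DYZK}. Let the $x_{i1}$ be independent symmetric signs, let $\beta_{11}\equiv1$, and let the errors be i.i.d.\ standard normal. Then
\[
\M^*=(1,0,\dots,0),\qquad \lambda_0=\sqrt2\,n^{\tau-1},\qquad D=n,\qquad R_n\asymp n^{\tau/2-1}.
\]
The remainder vanishes, $\Lambda\le\pi n$, and the two quantities in \eqref{eq_growth} are $\sqrt2\,n^{\tau-2}$ and $\sqrt2\,n^{2\tau-d}$. Thus all assumptions of \cite{DYZK} hold, and so does Assumption \ref{ass_design} for large $n$.

By discrete orthogonality, $\bm X_i\bm X_i^\top=TI_c$. The nuclear norm of a row vector is its length, so up to an additive constant
\[
\mathcal Q(\M)=\tfrac12\|\M-\M^*-W\|^2+\lambda_n\|\M\|,\qquad W=\frac1{nT}\sum_i\bm E_i\bm X_i^\top.
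\]
The minimizer has length $(\|\M^*+W\|-\lambda_n)_+$, and hence
\[
\|\hM-\M^*\|_F\ge1-\|\hM\|\ge\min\{1,\lambda_n\}-\|W\|.
\]
Now $\E\|W\|^2=c/(nT)=n^{-2}$. For every fixed $C_1>0$ and every $\lambda_n\ge C_1\lambda_0$, the error is therefore at least $C_1n^{\tau-1}$ with probability tending to one. This exceeds $R_n$ by a factor of order $n^{\tau/2}$.

\section{Discussion}\label{sec_discussion}
Under the assumptions above the loss is strongly convex in every direction, and the penalty can be treated as a perturbation of least squares. This gives \eqref{eq_main}, and from it the rate of \cite{DYZK} in its range of validity. Bounds for the slope estimates $\widehat\beta_{jl}=\sum_h\widehat M_{jl,h}b_h$ follow from the inequality
\[
\sup_t\|\widehat{\bm\beta}_j(t)-\bm\beta_j(t)\|\le\xi\sqrt c\,\|\hM-\M^*\|_F+K\sqrt p\,c^{-d}.
\]

Inequality \eqref{eq_main} does not show that penalization improves on least squares. Such a gain is expected when the errors are weakly dependent across regions, so that the noise is much smaller in operator norm than in Frobenius norm. Under that additional assumption, the methods of \cite{BSW,KLT} are the appropriate ones.

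\bigskip
\begin{center}{\Large Supplementary material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Some preliminaries}\label{sec_prelim}
The proof of Theorem \ref{thm_main} uses two standard probabilistic facts. The first is Burkholder's inequality, with the constant of \cite{Rio}: for martingale differences $d_k$ and $q\ge2$,
\begin{equation}\label{eq_burkholder}
\Big\|\sum_kd_k\Big\|_q^2\le(q-1)\sum_k\|d_k\|_q^2.
\end{equation}

The second is the usual net bound for $\widehat\Sigma=n^{-1}\sum_i\bm x_i\bm x_i^\top$; see \cite{Ver}. For a unit vector $\bm u$, the variables $(\bm u^\top\bm x_i)^2$ are i.i.d.\ and subexponential. Bernstein's inequality gives $a=a(\sigma,\mu)>0$ such that $\mathbb P(|\bm u^\top(\widehat\Sigma-\Sigma_s)\bm u|>\mu/4)\le2e^{-4an}$. The unit sphere has a $1/4$-net with at most $9^s$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Thus, for $s\le an$,
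\begin{equation}\label{eq_omega}
\mathbb P(\Omega)\ge1-2e^{-an},\qquad\text{where }\ \Omega=\{\|\widehat\Sigma-\Sigma_s\|\le\mu/2\}.
\end{equation}

For functions, put $\langle f,g\rangle_T=T^{-1}\sum_kf(t_k)g(t_k)$. Write $\Delta=\hM-\M^*$, and define the Gram matrix and the score by
\[
\Gamma=\frac1{nT}\sum_i\bm X_i\bm X_i^\top=\widehat\Sigma\otimes\frac{\bm B\bm B^\top}T,\qquad
S=\frac1{nT}\sum_i(\bm Y_i-\M^*\bm X_i)\bm X_i^\top.
\]
The $(l,k)$ entry of $\bm Y_i-\M^*\bm X_i$ is $\varepsilon_{il}(t_k)+\sum_jx_{ij}\rho_{jl}(t_k)$. Therefore
\begin{equation}\label{eq_score}
S=W+H(\widehat\Sigma\otimes I_c),\qquad W_{l,(j,h)}=\frac1n\sum_ix_{ij}\langle\varepsilon_{il},b_h\rangle_T,\qquad H_{l,(j,h)}=\langle\rho_{jl},b_h\rangle_T.
\end{equation}

\section{Technical proofs}

\subsection{Two auxiliary lemmas}

\begin{lemma}\label{lem_grid}
We have $\frac12I\preceq\bm B\bm B^\top/T\preceq\frac32I$ and $\|H\|_F\lesssim\sqrt{ps}\,\min\{c^{-d},L/T\}$. In particular, $\frac\mu4I\preceq\Gamma\preceq3\sigma^2I$ on $\Omega$.
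\end{lemma}

\begin{proof}
Let $f,g\in C^1$. On the $k$th cell of the grid, $fg$ differs from its value at $t_k$ by at most the integral of $|(fg)'|$ over that cell. Integrating, summing over $k$ and using the Cauchy--Schwarz inequality, we get
\[
\Big|\langle f,g\rangle_T-\int_0^1fg\Big|\le\frac{\|f'\|_{L^2}\|g\|_{L^2}+\|f\|_{L^2}\|g'\|_{L^2}}T.
\]
Let $f\in\V_c$ have unit norm. The choice $g=f$ gives $|\langle f,f\rangle_T-1|\le2\Lambda/T\le1/2$, which is the first claim. The choice $g=\rho_{jl}$ gives $|\langle f,\rho_{jl}\rangle_T|\le L/T$, because $\int f\rho_{jl}=0$. Also $|\langle f,\rho_{jl}\rangle_T|\le\sqrt{3/2}\,Kc^{-d}$ by Cauchy--Schwarz. The supremum of $|\langle f,\rho_{jl}\rangle_T|^2$ over such $f$ is $\sum_hH_{l,(j,h)}^2$, and summing over $j,l$ proves the second claim. The last follows because the eigenvalues of $\Gamma$ are products of those of its two factors.
\end{proof}

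\begin{lemma}\label{lem_noise}
For all $i,l$ and all $\bm u\in\R^T$, we have $\|\sum_ku_k\varepsilon_{il}(t_k)\|_q\lesssim\|\bm u\|$.
\end{lemma}

\begin{proof}
Write $z_k=\varepsilon_{il}(t_k)=G(k/T,\F_k)$, and for $m\ge0$ put
\[
d_{k,m}=\E(z_k\mid\F_{k-m})-\E(z_k\mid\F_{k-m-1})=\E\big(G(k/T,\F_k)-G(k/T,\F_{k,m})\mid\F_{k-m}\big).
\]
Jensen's inequality gives $\|d_{k,m}\|_q\le\delta(m,q)$. By backward martingale convergence and the zero--one law, $\E(z_k\mid\F_{k-m})\to\E z_k=0$ in $L^q$, so $z_k=\sum_{m\ge0}d_{k,m}$. For fixed $m$, the $d_{k,m}$ are martingale differences in $k$. Hence \eqref{eq_burkholder} yields
\[
\Big\|\sum_ku_kz_k\Big\|_q\le\sum_{m\ge0}\Big\|\sum_ku_kd_{k,m}\Big\|_q\le\sqrt{q-1}\,\|\bm u\|\Big(2K+K\sum_{m\ge1}m^{-\gamma}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}

\begin{proof}
Let the columns of $U$ and $V$ be the left and right singular vectors of $\M^*$ for its nonzero singular values. Then $\|\M^*\|_*=\langle UV^\top,\M^*\rangle$, $\|\hM\|_*\ge\langle UV^\top,\hM\rangle$ and $\|UV^\top\|_F\le\sqrt r$. So $\|\M^*\|_*-\|\hM\|_*$ is at most $\sqrt r\|\Delta\|_F$, and it is also at most $\kappa$. On $\Omega$, expanding $\mathcal Q(\hM)\le\mathcal Q(\M^*)$ gives
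\[
\frac\mu8\|\Delta\|_F^2\le\frac12\langle\Delta\Gamma,\Delta\rangle\le\|S\|_F\|\Delta\|_F+\lambda_n\min\{\sqrt r\|\Delta\|_F,\kappa\}.
\]
One of the two terms on the right is at least $\mu\|\Delta\|_F^2/16$. Since $\|S\|_F\lesssim\|W\|_F+\|H\|_F$ on $\Omega$ by \eqref{eq_score}, we conclude that on $\Omega$, for all $\lambda_n\ge0$,
\begin{equation}\label{eq_deterministic}
\|\Delta\|_F\lesssim\|W\|_F+\|H\|_F+\min\{\sqrt r\,\lambda_n,\sqrt{\lambda_n}\}.
\end{equation}

It remains to bound $W$. Lemma \ref{lem_grid} gives $\sum_kb_h(t_k)^2\le3T/2$. By independence and Lemma \ref{lem_noise},
\begin{equation}\label{eq_entry}
\big\|x_{ij}\langle\varepsilon_{il},b_h\rangle_T\big\|_q=\|x_{ij}\|_q\,\big\|\langle\varepsilon_{il},b_h\rangle_T\big\|_q\lesssim T^{-1/2}.
\end{equation}
These variables are centered and independent over $i$, so \eqref{eq_burkholder} shows that each entry of $W$ has $L^q$ norm $O((nT)^{-1/2})$. The triangle inequality in $L^{q/2}$ then gives
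\[
\big\|\,\|W\|_F\big\|_q^2\le\sum_{l,j,h}\|W_{l,(j,h)}\|_q^2\lesssim\frac{psc}{nT}.
\]
By Markov's inequality, $\|W\|_F\lesssim n^\tau\sqrt{psc/(nT)}$ outside an event of probability at most $n^{-q\tau}$. Inserting this and Lemma \ref{lem_grid} into \eqref{eq_deterministic}, and using \eqref{eq_omega}, proves the theorem.
\end{proof}

\subsection{Proof of Corollary \ref{cor_main}}\label{sec_proofcor}

\begin{proof}
Call the three terms in \eqref{eq_main} $e_1,e_2,e_3$. For large $n$ we have $2e^{-an}\le n^{-q\tau}$. Note also that
\begin{equation}\label{eq_e2}
T\gtrsim sL^2\quad\text{implies}\quad e_2\lesssim\sqrt{p/T}\le\lambda_0.
\end{equation}

(i) The first condition in \eqref{eq_conditions} gives $\lambda_0\lesssim\sqrt r\,\lambda_n\lesssim\sqrt{\lambda_0/D}$. In particular $sc\asymp D\lesssim1/\lambda_0\le\sqrt T$, so $T\gtrsim sL^2$ holds in the case $L=O(c)$ as well. Thus $e_2+e_3\lesssim\sqrt{\lambda_0/D}$. The second condition gives
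\begin{equation}\label{eq_e1}
e_1^2\asymp\frac{\lambda_0}D\cdot\frac{D^2}{\xi n^{1-\tau}\sqrt T}\lesssim\frac{\lambda_0}D.
\end{equation}
Hence $e_1+e_2+e_3\lesssim\sqrt{\lambda_0/D}\le R_n$.

(ii) If $sc=O(np)$, then $e_1\lesssim\lambda_0$. If $T\gtrsim sL^2$, then \eqref{eq_e2} applies. If $L=O(c)$, then $d\ge1$ and \eqref{eq_growth} give
\[
e_2^2\le ps\,c^{-3d/2}(L/T)^{1/2}\lesssim ps\,c^{-d}T^{-1/2}\lesssim\lambda_0.
\]
The claim follows from $\lambda_0\lesssim\lambda_n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop_sharp}}

\begin{proof}[Proof of (i)]
Put $\theta=\min\{1,q/2-1\}$, so that $q\tau\le\theta$. We show that, with probability $1-O(n^{-\theta})$,
\begin{equation}\label{eq_refined}
\|W\|_F^2\lesssim\frac{psc}{nT}+\frac pT.
\end{equation}
Under \eqref{eq_exact}, both terms are $O(\lambda_0/D)$: the first by the computation in \eqref{eq_e1}, and the second because $p/T\le\lambda_0^2\lesssim\lambda_0/D$. The bounds on $e_2$ and $e_3$ are unchanged, so \eqref{eq_deterministic} then gives \eqref{eq_target}.

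Let $Z_i=\bm E_i\bm X_i^\top/T$ and $v=psc/T$. Then
\[
n^2\|W\|_F^2=A_1+A_2,\qquad A_1=\sum_i\|Z_i\|_F^2,\qquad A_2=2\sum_{i<i'}\langle Z_i,Z_{i'}\rangle.
\]
By \eqref{eq_entry}, $\|Z_i\|_F^2$ has $L^{q/2}$ norm $O(v)$. The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum_i\zeta_i|^{1+\theta}\le2\sum_i\E|\zeta_i|^{1+\theta}$ for independent centered $\zeta_i$ and $0\le\theta\le1$. With Markov's inequality, it shows that $A_1\le\E A_1+nv\lesssim nv$ with probability $1-O(n^{-\theta})$.

For a fixed matrix $N$, we have $\langle Z_1,N\rangle=\langle\bm E_1,N\bm X_1\rangle/T$. Apply Cauchy--Schwarz over the $p$ rows, and then Lemma \ref{lem_noise} conditionally on $\bm x_1$. This gives
\[
\E\langle Z_1,N\rangle^2\lesssim\frac p{T^2}\,\E\|N\bm X_1\|_F^2\lesssim\frac pT\|N\|_F^2,
\]
where the last step uses $\E\bm X_1\bm X_1^\top=\Sigma_s\otimes\bm B\bm B^\top$. Hence $\E\langle Z_1,Z_2\rangle^2\lesssim vp/T$. The terms of $A_2$ are centered and uncorrelated, so $\E A_2^2\lesssim n^2vp/T$. Since $(nv+n^2p/T)^2\ge4n^3vp/T$, Chebyshev's inequality gives $A_2\le nv+n^2p/T$ with probability $1-O(1/n)$. This proves \eqref{eq_refined}.
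\end{proof}

\begin{proof}[Proof of (ii)]
By \eqref{eq_growth}, we have $c\to\infty$, $D\to\infty$ and $R_n\to0$. We take slopes in $\V_c$, so that $L=0$ and $H=0$, and we work on $\Omega$. The optimality condition for \eqref{eq_objective} is
\begin{equation}\label{eq_kkt}
\Delta\Gamma=W-\lambda_nJ,
\end{equation}
where $J$ is a subgradient of the nuclear norm at $\hM$. Any such $J$ satisfies $\|J\|\le1$ and has at least $\rank(\hM)$ singular values equal to one \cite{Wat}. After passing to a subsequence, one of the following two cases occurs.

\medskip
\noindent\underline{Case 1: $rD\lambda_n^2/\lambda_0\to\infty$.}
Take zero errors, so that $W=0$, and let $m=\min\{r,\lceil1/\lambda_n\rceil\}$. Choose $\M^*$ of rank $r$ with $m$ singular values equal to $\kappa/(2m)$ and $r-m$ equal to $\kappa/(2r)$. If $\rank(\hM)\ge m/2$, then \eqref{eq_kkt} gives $3\sigma^2\|\Delta\|_F\ge\lambda_n\sqrt{m/2}$. Otherwise, the Eckart--Young theorem gives $\|\Delta\|_F^2\ge(m/2)(\kappa/(2m))^2$. In either event,
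\[
\|\Delta\|_F\gtrsim\min\{\sqrt m\,\lambda_n,m^{-1/2}\}\gtrsim\min\{\sqrt r\,\lambda_n,\sqrt{\lambda_n},1\}.
\]
We already know that $R_n=o(1)$. The hypothesis of this case and $D\to\infty$ give $R_n=o(\sqrt r\,\lambda_n)$. The term $\sqrt{\lambda_n}$ matters only when $\lambda_n\le1$. Then $\lambda_0\lesssim1$ and $r\le sc\lesssim D$, so $R_n\lesssim\sqrt{\lambda_0/D}=o(\sqrt{\lambda_n})$. Thus $\|\Delta\|_F/R_n\to\infty$ on $\Omega$.

\medskip
\noindent\underline{Case 2: $rD\lambda_n^2=O(\lambda_0)$ and $D^2/(\xi n^{1+\tau}\sqrt T)\to\infty$.}
By the computation in \eqref{eq_e1},
\[
\lambda_n+R_n\lesssim\sqrt{\lambda_0/D}=o\big(\sqrt{psc/(nT)}\big).
\]
Keep $\M^*$, and set $\varepsilon_{il}(t_k)=\nu g_{ik}$ for all $l$, where the $g_{ik}$ are i.i.d.\ standard normal and $\nu=K/\|g_{11}\|_q$. Then $W=\bm1_p\bm w^\top$, and given the covariates $\bm w$ has the law $N(0,\nu^2\Gamma/(nT))$. Since $\Gamma\succeq\frac\mu4I$ and $sc\to\infty$, we have $\|\bm w\|^2\gtrsim sc/(nT)$ with probability tending to one. On this event, \eqref{eq_kkt} gives
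\[
3\sigma^2\|\Delta\|_F\ge\|W\|-\lambda_n=\sqrt p\,\|\bm w\|-\lambda_n\gtrsim\sqrt{psc/(nT)}
\]
for large $n$. Hence $\|\Delta\|_F/R_n\to\infty$ in probability.
\end{proof}

\end{document}
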